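# Necessary and Sufficient Conditions for Stable Attack-resilient Estimation of Linear Stochastic Systems with Polyhedral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the state and the actuator attack of a linear discrete-time system with polyhedral constraints can be estimated with practically exponentially stable errors. Stability is required uniformly over starting times, known inputs and noises with bounded second moments. For bounded time-varying systems with uniformly strictly feasible constraints, two matrix inequalities are necessary and sufficient, and a projected least-squares estimator can be made stable whenever any estimator is stable. For time-invariant systems, strict feasibility is not needed, the condition becomes a finite rank test, and the infimum of the attainable decay rates is identified.

## I. Introduction

An attacker who reaches the actuators of a cyber-physical system can cause physical damage, as Stuxnet demonstrated [1]. A model-based defense reconstructs the state and the injected signal from the measurements [2]. The defender usually also knows physical limits on both, and it matters how far these limits can replace sensors.

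*Literature review.* Unbiased minimum-variance filters for systems with unknown inputs were developed in [3]–[5]. Without constraints, time-invariant systems are governed by the rank and zero conditions of Hautus [6]; see [7] for the role of the zeros in filter stability. Constraints are commonly imposed by projection or, for equalities, as pseudo-measurements [8]. Unknown input filters with input constraints and with norm constraints appear in [9] and [10].

The closest work is that of Wan, Kim, Hovakimyan and Voulgaris [11], who project both estimates onto polyhedra. Their main result, Theorem 2 of [11], asserts practical exponential stability in mean square. It assumes that $C_kG_{k-1}$ has full column rank, that the noise is Gaussian and nondegenerate, that the state constraint matrix has rank less than the state dimension, and that the covariance computed by the filter is bounded. No converse is given.

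For nonlinear systems, incremental detectability characterizes the existence of robustly stable estimators [12], [13]. Guo, Moreno and Streif [14] extended this to unbounded unknown inputs. These conditions quantify over all pairs of trajectories and require the error to vanish with the noise. The linear specialization in [14] is unconstrained. To our knowledge, no earlier test decides whether given inequalities compensate for a rank deficiency or an unstable zero.

*Contribution.* We assign a weight to each inequality by a linear program and treat the weighted inequality as a sensor. We prove that these virtual sensors capture everything that the constraints contribute to stability.

1. For bounded time-varying systems, two matrix inequalities imply stability of an explicit estimator, without the four assumptions of [11] listed above. Under uniform strict feasibility, they are necessary even for a bounded error from an exactly known initial state (Theorem 1). The noise here ranges over all processes with bounded second moments.
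2. For time-invariant systems, we obtain an exact rank test and the infimum of the decay rates over all estimators (Theorem 2). Necessity holds for each single noise process compatible with the constraints, including Gaussian noise. The rows entering the test are found in finitely many steps (Theorem 3).
3. The algorithm of [11] can diverge under the hypotheses stated there (Proposition 1), so a different estimator is needed.

Several tools are borrowed. Lower bounds from indistinguishable pairs are standard [12], [15], as are windowed least squares and its contraction analysis [16], [17]. Deducing exponential decay from boundedness goes back to Perron [18]. The positivity argument for Theorem 3 is a one-variable local-global principle of the kind proved in [19], [20]. Eventually tight inequalities and positive real rates also occur in recent work on loop termination [21], [22].

Section II gives the motivation and the problem. Section III constructs the estimator, and Section IV states the main results. Section V gives two examples, and Section VI concludes. The proofs are in the Appendix.

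## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_\infty$ for the maximum norm, and $\|e\|_\Pi^2=e^\top\Pi e$. Vector inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $\succeq$ is the semidefinite order. The operator $\operatorname{col}$ stacks its arguments, $\operatorname{rk}$ is the rank, and $\dagger$ is the pseudoinverse. The $i$th entry of $x$ is $x(i)$. An estimate of $x$ is $\hat x$, with error $\tilde x=x-\hat x$.

### B. Motivation

The model of [11] is
$$x_{k+1}=A_kx_k+B_ku_k+G_kd_k+w_k,\qquad y_k=C_kx_k+v_k,\tag{1}$$
$$\mathcal A_kd_k\le b_k,\qquad \mathcal B_kx_k\le c_k.\tag{2}$$
Here $x_k\in\mathbb R^n$ is the state, $u_k$ the known input, $d_k\in\mathbb R^p$ the attack and $y_k$ the measurement. In [11], $w_k$ and $v_k$ are white Gaussian noises with covariances $Q_k$ and $R_k$.

After a projection, the algorithm of [11] sets the covariance to zero along the active constraint normals. The true state need not lie on the active face, and the resulting gain can be too small.

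**Proposition 1.** *There is a time-invariant system with $n=2$ and standard white Gaussian noise, together with inputs for which (2) holds almost surely, such that the following holds. The system satisfies $\operatorname{rk}(CG)=p$ and Assumption 1 of [11]. Algorithm 1 of [11], started from the exact state, computes covariances with $\frac12I\preceq P_k^{x,u}\preceq I$ for all $k\ge1$. Nevertheless $\mathbb E\|\tilde x_k\|^2\to\infty$.*

In this example $u_k$ depends on $w_k$. Some dependence of this kind is implicit in (1)–(2): an independent nondegenerate Gaussian $w_k$ violates any nontrivial constraint on $x_{k+1}$ with positive probability. We therefore make no independence assumptions below.

### C. Problem Statement

Throughout, the matrices and offsets in (1)–(2) are known and bounded, and the feasible sets are nonempty. Let $q\ge1$ be the total number of rows of $\mathcal A_k$ and $\mathcal B_k$, with zero rows allowed. Let $\bar f$ bound $\|b_k\|_\infty$ and $\|c_k\|_\infty$, and let $\bar a>0$ bound $\|A_k\|$.

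A *run* on $[k_0,k]$ is a random solution of (1) whose states $x_{k_0},\dots,x_k$ and attacks $d_{k_0},\dots,d_{k-1}$ satisfy (2) almost surely. The known input is arbitrary. The run has *level* $\sigma$ if $\mathbb E\|w_t\|^2+\mathbb E\|v_{t+1}\|^2\le\sigma^2$ for $k_0\le t<k$.

An *estimator* is any family of Borel maps
$$(\hat x_{k_0},u_{k_0},\dots,u_{k-1},y_{k_0+1},\dots,y_k)\mapsto(\hat x_k,\hat d_{k-1}),\qquad 0\le k_0<k.$$
Put $\mathrm{MSE}_k=\mathbb E\|\tilde x_k\|^2+\mathbb E\|\tilde d_{k-1}\|^2$. The estimator is practically exponentially stable in mean square, or briefly *stable*, with rate $\rho\in(0,1)$ if there are a constant $a$ and a finite function $\phi$ such that
$$\mathrm{MSE}_k\le a\rho^{2(k-k_0)}\,\mathbb E\|\tilde x_{k_0}\|^2+\phi(\sigma)\tag{3}$$
for all $k_0<k$, all $\sigma$, all runs of level $\sigma$ and all initial estimates. It has *bounded error* if $\mathrm{MSE}_k\le\phi(\sigma)$ for all such runs when $\hat x_{k_0}=x_{k_0}$.

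Every run can be continued forever inside the constraints by a suitable choice of later noise. Using finite runs thus means that the bound at time $k$ may not rely on the size of the noise after time $k$.

*The problem is to decide from the data in (1)–(2) whether a stable estimator exists, and to construct one when it does.*

## III. Algorithm Design

Fix a window $W=[j,k]$ with $j<k$. Let $z=\operatorname{col}(x_j,\dots,x_k,d_j,\dots,d_{k-1})$. For any vector $e=\operatorname{col}(\chi_j,\dots,\chi_k,\delta_j,\dots,\delta_{k-1})$ of the same size and any input stack $\nu$, define
$$Ee=(\chi_{t+1}-A_t\chi_t-G_t\delta_t)_{j\le t<k},\qquad \mathbf B\nu=(B_t\nu_t)_{j\le t<k},$$
$$He=(C_t\chi_t)_{j<t\le k},\qquad Fe=\operatorname{col}\big((\mathcal B_t\chi_t)_{j\le t\le k},(\mathcal A_t\delta_t)_{j\le t<k}\big).$$
With stacked signals and stacked offsets $f$, the model reads
$$Ez=\mathbf Bu+w,\qquad y=Hz+v,\qquad Fz\le f.$$
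The matrix $F$ has at most $L=q(k-j+1)$ rows $F_i$. We add the subscript $W$ when needed.

### A. Algorithm Statement

**Algorithm 1.** Choose a horizon $N\ge1$ and a number $\kappa>0$. At time $k>k_0$, put $j=\max(k_0,k-N)$ and perform the following steps on $[j,k]$.

1. *Constraint weights.* For each row of $F$, solve the linear program
$$r_i=\sup_{(e,\nu)\in S}(1-F_ie),\qquad S=\{(e,\nu):\|Ee-\mathbf B\nu\|_\infty\le1,\ Fe\le\mathbf 1\}.\tag{4}$$
Set $\Omega=\operatorname{diag}(1/r_i)$, with $1/\infty=0$.

2. *Augmented measurement.* Set $\mathcal O=\operatorname{col}(E,H,\Omega F)$ and $Y=\operatorname{col}(\mathbf Bu,y,0)$.

3. *Linear estimation.* With $Je=\chi_j$ and $\Pi=J^\top J+\kappa\mathcal O^\top\mathcal O$, set
$$\hat z^u=\Pi^{-1}(J^\top\hat x_j+\kappa\mathcal O^\top Y).$$

4. *Projection.* Let $\hat z$ minimize $\|e-\hat z^u\|_\Pi$ subject to $Fe\le f$. Output its last state $\hat x_k$ and its last attack $\hat d_{k-1}$.

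Step 1 does not use the measurements and can be done offline.

### B. Algorithm Derivation

The number $r_i$ is the largest slack of row $i$ under unit noise and unit offsets. Since $0\in S$, the *weight* $1/r_i$ lies in $[0,1]$. The following lemma justifies reading $\Omega Fz$ as a sensor output with measured value zero.

**Lemma 1.** *Every run satisfies $\|\Omega Fz\|_\infty\le\max(\bar f,\|w\|_\infty)$ almost surely.*

If $W'\subseteq W$, restriction maps $S_W$ into $S_{W'}$. Hence the weight of a row cannot decrease when the window grows, and
$$\|\mathcal O_{W'}(e|_{W'})\|\le\|\mathcal O_We\|.\tag{5}$$

Step 3 minimizes $\|\chi_j-\hat x_j\|^2+\kappa\|\mathcal Oe-Y\|^2$, and Step 4 restores feasibility. Neither $\Omega$ nor $\Pi$ depends on which constraints were active in earlier projections. This removes the mechanism behind Proposition 1.

## IV. Analysis

### A. Performance Improvement through Constraints

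In the metric of the estimator, the projection does not increase the error.

**Lemma 2.** *If $\Pi\succ0$, then every run satisfies, almost surely,*
$$\|z-\hat z\|_\Pi^2\le\|z-\hat z^u\|_\Pi^2\le\|\tilde x_j\|^2+\kappa\|\mathcal Oz-Y\|^2.$$

The next lemma is a converse to Lemma 1. A perturbation that the virtual sensors barely register fits, with both signs, around a nearly feasible trajectory.

**Lemma 3.** *Let $e$ be arbitrary and $\tau=\|\Omega Fe\|_\infty$. There is a pair $(h,\nu)$ such that*
$$\|Eh-\mathbf B\nu\|_\infty\le L\tau,\qquad F(h\pm e)\le L\tau\mathbf 1.$$

### B. Stability Analysis

Consider the following two conditions.

**(C1)** There is $\gamma$ such that, for all $t$ and $\delta$,
$$\|\delta\|\le\gamma\,\|\mathcal O_{[t,t+1]}\operatorname{col}(0,G_t\delta,\delta)\|.$$

**(C2)** There are $N\ge1$, $\kappa>0$ and $\rho\in(0,1)$ such that, for all $j$ and $e$,
$$\|\chi_{j+N}\|^2\le\rho^{2N}\big(\|\chi_j\|^2+\kappa\|\mathcal O_{[j,j+N]}e\|^2\big).$$

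The vectors $\delta$ and $e$ are unconstrained, so both conditions are matrix inequalities. The following strict feasibility assumption is used only for necessity in the time-varying case.

**Assumption 1.** There are $\epsilon>0$ and bounded sequences $\bar x_k,\bar d_k$ with $\mathcal B_k\bar x_k\le c_k-\epsilon\mathbf 1$ and $\mathcal A_k\bar d_k\le b_k-\epsilon\mathbf 1$ for all $k$.

**Theorem 1.** *Consider the following statements.*

- *(a) Conditions (C1) and (C2) hold.*
- *(b) Algorithm 1 is well defined and stable for some $N$ and $\kappa$.*
- *(c) Some estimator is stable.*
- *(d) Some estimator has bounded error.*

*Then (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d). Under (a), with $N,\kappa,\rho$ from (C2), there is a constant $a$ such that Algorithm 1, with or without the projection, satisfies*
$$\mathrm{MSE}_k\le a\rho^{2(k-k_0)}\,\mathbb E\|\tilde x_{k_0}\|^2+a(\sigma^2+\bar f^2).\tag{6}$$
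*Under Assumption 1, the four statements are equivalent. In that case, if some estimator has rate $\rho_0$, then Algorithm 1 can be tuned to any rate in $(\rho_0,1)$.*

The hypotheses of [11], imposed on the filter with no active constraint, fall within the case in which the virtual sensors are not needed.

**Proposition 2.** *Let $\operatorname{rk}(C_kG_{k-1})=p$, $Q_k\succeq\underline qI$ and $R_k\succeq\underline rI$, with $\underline q,\underline r>0$. Suppose that the unconstrained unbiased filter of [4], [11] has bounded attack gains $M_k$ and covariances $\underline pI\preceq P_k\preceq\bar pI$, with $\underline p>0$. Then (C1) and (C2) hold even with $\Omega$ replaced by zero.*

For the rest of this section, $A,B,C,G,\mathcal A,\mathcal B$ are constant. The offsets may still vary. Let $\mathcal B_1$ and $\mathcal A_1$ consist of the rows for which the constraints on $\chi_1$ and $\delta_0$, respectively, have positive weight in the window $[0,1]$.

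Call a row of $\mathcal B$ or $\mathcal A$ *pinned* if it has positive weight at some time in some window. Collect the pinned rows in $\mathcal B_*$ and $\mathcal A_*$, and put
$$Z=\begin{bmatrix}CG\\ \mathcal B_1G\\ \mathcal A_1\end{bmatrix},\qquad
\mathcal P(\mu)=\begin{bmatrix}\mu I-A&-G\\ C&0\\ \mathcal B_*&0\\ 0&\mathcal A_*\end{bmatrix}.$$

**Theorem 2.** *For constant matrices, the following hold without Assumption 1.*

*(i) A stable estimator exists if and only if*
$$\operatorname{rk}Z=p\quad\text{and}\quad\operatorname{rk}\mathcal P(\mu)=n+p\ \text{ for all }\mu\in\mathbb C\text{ with }|\mu|\ge1.\tag{7}$$

*(ii) Under (7), let $\rho_*$ be the largest modulus of a point where $\mathcal P$ loses column rank, or zero if there is none. Algorithm 1 can be tuned to any rate in $(\rho_*,1)$, and no estimator has a rate below $\rho_*$.*

*(iii) Fix any solution of (1)–(2) on $k\ge0$ with $\mathbb E\|x_0\|^2<\infty$. The necessity of (7) and the lower bound on the rate remain valid if (3) is required only for $k_0=0$, deterministic $\hat x_0$, and runs on $[0,k]$ having the same noises $w,v$ as this solution.*

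The definition of a pinned row involves windows of every length, and Section V shows that the length needed is not bounded in terms of the dimensions. The pinned rows can nevertheless be computed. Consider the following equations in real polynomial row vectors $\lambda=(\lambda^x,\lambda^d)$ and $\psi$:
$$\lambda^x(s)\mathcal B=\psi(s)(sI-A),\qquad\lambda^d(s)\mathcal A=-\psi(s)G,\qquad\psi(s)B=0.\tag{8}$$
For $\mathcal I\subseteq\{1,\dots,q\}$, let $\mathcal M_{\mathcal I}$ be the $\mathbb R[s]$-module of all $\lambda$ supported in $\mathcal I$ that solve (8) for some $\psi$. Let the rows of $V_{\mathcal I}(s)$ generate this module, with columns indexed by $\mathcal I$. Such a matrix is obtained from a Hermite form of (8). For the zero module we take a zero row.

**Theorem 3.** *Start with $\mathcal I=\{1,\dots,q\}$. While there are a real $s>0$ and a nonzero vector $\xi\ge0$ with $V_{\mathcal I}(s)\xi=0$, delete the support of $\xi$ from $\mathcal I$. After at most $q$ deletions the procedure stops, and $\mathcal I$ is then the set of pinned rows.*

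*In each round, it suffices to test the positive roots of the nonzero minors of $V_{\mathcal I}$ and one point in each interval into which these roots divide $(0,\infty)$.*

In particular, the existence of a stable estimator is decidable for rational matrices. If $\operatorname{rk}B=n$ or $\mathcal B=0$, then (8) forces $\psi=0$, and the pinned rows are those bounded below on their own feasible set. In general, the dynamics can pin further rows.

## V. Examples

### A. A Vehicle without a Velocity Sensor

Take one axis of the vehicle model in [11], and measure only the position:
$$A=\begin{bmatrix}1&0.1\\0&1\end{bmatrix},\qquad B=G=\begin{bmatrix}0\\0.1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
Since $CG=0$, the filter of [11] is undefined. Under the speed limit $|x_k(2)|\le80$, both constraint rows have positive weight in every window. Hence (7) holds with $\rho_*=0$, although the position and the attack may be unbounded.

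If instead only $x_k(2)\le80$ and $d_k\le20$ are known, then (8) forces $\psi=0$ and $\lambda=0$. No row is pinned, so $Z=0$ and no estimator is stable.

### B. One-sided Constraints that Remove an Unstable Zero

For $0<\theta<\pi$, let $B=0$ and
$$A=\begin{bmatrix}0&1\\-1&2\cos\theta\end{bmatrix},\qquad G=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}-2&1\end{bmatrix}.$$
Here $CG=1$, but there is a zero at $\mu=2$, with $\chi=(1,2)^\top$ and $\delta=5-4\cos\theta$. Put $g(s)=s^2-2s\cos\theta+1$, which is positive on the real line.

Under $x_k(1)\le1$ and $d_k\ge-1$, equations (8) give $V(s)=(g(s),1)$. Both rows are pinned, and (7) holds. With either inequality alone, the module is zero and no estimator is stable. If the attack bound is reversed to $d_k\le1$, then $V(s)=(g(s),-1)$, both rows are deleted, and again no estimator is stable.

In the stable case, (C2) requires some positive weight in $[0,N]$, since otherwise the trajectory $2^t(\chi,\delta)$ violates it. By Claim 2 in the Appendix, there is then a nonzero multiple of $g$ with nonnegative coefficients and degree at most $N$. Such a polynomial cannot vanish at $e^{\mathrm i\theta}$ if $N\theta<\pi$, because its nonzero terms lie in an open half-plane. Thus $N\ge\pi/\theta$, although $n=q=2$.

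## VI. Conclusion

For stable estimation, polyhedral constraints act as additional sensors whose weights are given by linear programs. This yields an exact condition for bounded time-varying systems with uniformly strictly feasible constraints, and a finite test with a sharp rate threshold for time-invariant systems. The proposed estimator is not claimed to have minimum variance, and the smallest possible constant term in (3) is not determined here.

## References

[1] R. Langner, "Stuxnet: Dissecting a cyberwarfare weapon," *IEEE Security & Privacy*, 2011.

[2] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Automatic Control*, 2013.

[3] P. K. Kitanidis, "Unbiased minimum-variance linear state estimation," *Automatica*, 1987.

[4] S. Gillijns and B. De Moor, "Unbiased minimum-variance input and state estimation for linear discrete-time systems," *Automatica*, 2007.

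[5] S. Z. Yong, M. Zhu, and E. Frazzoli, "A unified filter for simultaneous input and state estimation of linear discrete-time stochastic systems," *Automatica*, 2016.

[6] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, 1983.

[7] M. A. Abooshahab, M. M. J. Alyaseen, R. R. Bitmead, and M. Hovd, "Simultaneous input & state estimation, singular filtering and stability," arXiv:2008.09217.

[8] D. Simon, "Kalman filtering with state constraints: A survey of linear and nonlinear algorithms," *IET Control Theory Appl.*, 2010.

[9] S. Z. Yong, M. Zhu, and E. Frazzoli, "Simultaneous input and state estimation of linear discrete-time stochastic systems with input aggregate information," *IEEE CDC*, 2015.

[10] H. Kong, M. Shan, S. Sukkarieh, T. Chen, and W. X. Zheng, "Kalman filtering under unknown inputs and norm constraints," *Automatica*, 2021.

[11] W. Wan, H. Kim, N. Hovakimyan, and P. G. Voulgaris, "Attack-resilient estimation for linear discrete-time stochastic systems with input and state constraints," arXiv:1903.08282.

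[12] D. A. Allan, J. B. Rawlings, and A. R. Teel, "Nonlinear detectability and incremental input/output-to-state stability," *SIAM J. Control Optim.*, 2021.

[13] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," arXiv:2105.02764.

[14] Y. Guo, J. A. Moreno, and S. Streif, "Strong nonlinear detectability and moving horizon estimation for nonlinear systems with unknown inputs," arXiv:2511.23385.

[15] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, 1994.

[16] A. Alessandri, M. Baglietto, and G. Battistelli, "Receding-horizon estimation for discrete-time linear systems," *IEEE Trans. Automatic Control*, 2003.

[17] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," arXiv:2202.12744.

[18] O. Perron, "Die Stabilitätsfrage bei Differentialgleichungen," *Math. Z.*, 1930.

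[19] M. Einsiedler, R. Mouat, and S. Tuncel, "When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?" *Monatsh. Math.*, 2003.

[20] R. Dong, "Solving homogeneous linear equations over polynomial semirings," arXiv:2209.13347.

[21] "Termination is decidable for linear constraint loops over the reals," arXiv:2612.11770.

[22] "On the termination of linear constraint loops," arXiv:2612.20477.

[23] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

## Appendix

### A. Proof of Proposition 1

Take $A=\operatorname{diag}(5,0)$, $B=(1,0)^\top$, $G=(0,1)^\top$ and $C=Q=R=I$, with independent noises. The only constraint is $x_k(1)\le0$. Let
$$x_0=\hat x_0=(-1,0)^\top,\qquad P_0^x=0,\qquad d_k=0,\qquad u_k=3\cdot2^k-w_k(1).$$
Then $x_k(1)=-2^k$, so the constraint always holds.

Suppose $P_{k-1}^x$ is diagonal with first entry $\alpha\ge0$, and put $\ell=(25\alpha+1)/(25\alpha+2)\in[\frac12,1)$. Substitution into Algorithm 1 of [11] gives, in its notation,
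$$M_k=(0,1),\qquad P_k^{\star x}=\operatorname{diag}(25\alpha+1,1),\qquad\tilde R_k^\star=\operatorname{diag}(25\alpha+2,0),$$
$$L_k=\operatorname{diag}(\ell,0),\qquad P_k^{x,u}=\operatorname{diag}(\ell,1),$$
$$\hat x_k^u(1)=(1-\ell)\big(5\hat x_{k-1}(1)+u_{k-1}\big)+\ell y_k(1).$$
If $\hat x_k^u(1)>0$, the projection gives $\hat x_k(1)=0$ and $P_k^x=\operatorname{diag}(0,1)$. If the constraint is inactive, $P_k^x=P_k^{x,u}$. By induction the covariances are diagonal and obey the stated bounds. Also $CG$ and $\mathcal B$ have rank one, $M_k$ is constant and $Q=I$, so the other hypotheses hold.

The variables $\eta_k=v_{k+1}(1)-w_k(1)$ are independent centered Gaussians of variance two. We have $\hat x_1^u(1)=(\eta_0-4)/2$. After an active projection at time $k\ge1$, we have $\hat x_{k+1}^u(1)=(2^k+\eta_k)/2$. The event
$$\{\eta_0>4\}\cap\bigcap_{k\ge1}\{\eta_k>-2^k\}$$
has probability $p_0>0$, because its factors are independent, have positive probability, and have summable failure probabilities. On this event $\hat x_k(1)=0$ for all $k\ge1$. Hence $\mathbb E\|\tilde x_k\|^2\ge p_04^k$. ∎

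### B. Proof of Lemma 1

For $\tau>\max(\bar f,\|w\|_\infty)$, the pair $(z,u)/\tau$ lies in $S$. If $r_i<\infty$, then $1-r_i\le F_iz/\tau\le1\le r_i$, so $|F_iz|/r_i\le\tau$. The other rows have weight zero. Let $\tau$ decrease to its lower bound. ∎

### C. Proof of Lemma 2

The first inequality holds because projection onto a closed convex set containing $z$ does not increase the distance to $z$. For the second, put $U=\operatorname{col}(J,\sqrt\kappa\,\mathcal O)$, so that $\Pi=U^\top U$. Then
$$U(z-\hat z^u)=U(U^\top U)^{-1}U^\top\operatorname{col}\big(\tilde x_j,\sqrt\kappa(\mathcal Oz-Y)\big),$$
and $U(U^\top U)^{-1}U^\top$ is an orthogonal projection. ∎

### D. Proof of Lemma 3

For each row $i$ we find $(h^i,\nu^i)$ with
$$\|Eh^i-\mathbf B\nu^i\|_\infty\le\tau,\qquad Fh^i\le\tau\mathbf 1,\qquad F_ih^i\le\tau-|F_ie|.$$
If $r_i<\infty$, take $\tau$ times a maximizer of (4). Then $F_ih^i=\tau-\tau r_i$, and $|F_ie|\le\tau r_i$ by the definition of $\tau$.

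If $r_i=\infty$, the linear program has an improving recession direction. It satisfies $Eh^i=\mathbf B\nu^i$, $Fh^i\le0$ and $F_ih^i<0$. Scale it so that $F_ih^i\le-|F_ie|$.

The sum $(h,\nu)$ of these at most $L$ pairs satisfies $\|Eh-\mathbf B\nu\|_\infty\le L\tau$ and $F_ih\le L\tau-|F_ie|$ for every $i$. ∎

### E. Proof of Theorem 1

The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate.

**Claim 1.** *Under (C1), for each $N$ and $\kappa>0$ there is $K\ge1$ such that $\|e\|^2\le K\|e\|_\Pi^2$ on every window of length at most $N$.*

*Proof.* On $[t,t+1]$, put $e^\circ=\operatorname{col}(\chi_t,A_t\chi_t+Ee,0)$. Then $e-e^\circ=\operatorname{col}(0,G_t\delta_t,\delta_t)$, so (C1) gives
$$\|\delta_t\|\le\gamma\|\mathcal Oe\|+\gamma\|\mathcal O\|\,\|e^\circ\|.$$
The one-step matrices $\mathcal O$ are uniformly bounded, and $\|Ee\|\le\|\mathcal Oe\|$. Since $\chi_{t+1}=A_t\chi_t+G_t\delta_t+Ee$, we obtain
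$$\|\delta_t\|+\|\chi_{t+1}\|\le K_1(\|\chi_t\|+\|\mathcal Oe\|)$$
with $K_1$ independent of $t$. On a longer window, apply this at most $N$ times and use (5). ∎

*(a)$\Rightarrow$(b).* Claim 1 gives $\Pi\succ0$. Since $\mathcal Oz-Y=\operatorname{col}(w,-v,\Omega Fz)$, Lemma 1 gives
$$\kappa\,\mathbb E\|\mathcal Oz-Y\|^2\le\Delta:=\kappa\big[N\sigma^2+q(N+1)(\bar f^2+N\sigma^2)\big].$$
Apply Claim 1 and (C2) to $z-\hat z$, or to $z-\hat z^u$ if the projection is omitted. By Lemma 2,
$$\mathrm{MSE}_k\le K(\mathbb E\|\tilde x_j\|^2+\Delta),\qquad j=\max(k_0,k-N),\tag{9}$$
$$\mathbb E\|\tilde x_k\|^2\le\rho^{2N}(\mathbb E\|\tilde x_{k-N}\|^2+\Delta),\qquad k\ge k_0+N.\tag{10}$$
Write $t-k_0=iN+r$ with $0\le r<N$. Apply (10) $i$ times, and then (9) if $r>0$. This yields
$$\mathbb E\|\tilde x_t\|^2\le K\rho^{2iN}(\mathbb E\|\tilde x_{k_0}\|^2+\Delta)+\frac{\Delta}{1-\rho^{2N}}.$$
Insert this bound with $t=j$ into (9). Since then $iN\ge k-k_0-2N$, inequality (6) follows.

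*(d)$\Rightarrow$(a) under Assumption 1.* Suppose two runs on $W=[j,k]$ have the same inputs, outputs and initial estimate, and their stacks differ by $2e$. Their estimates coincide, so the parallelogram law gives
$$\|\chi_k\|^2+\|\delta_{k-1}\|^2\le\tfrac12(\mathrm{MSE}_k^++\mathrm{MSE}_k^-).\tag{11}$$
Define the seminorm
$$|e|_W=\max\big(\|Ee\|_\infty,\ \|He\|_\infty,\ L\|\Omega Fe\|_\infty\big)\le L\|\mathcal Oe\|.$$
It does not increase under restriction to a subwindow.

Let $|e|_W\le\epsilon$. Take $(h,\nu)$ from Lemma 3, and stack the points of Assumption 1 into $\bar z$. Define
$$z^\pm=\bar z+h\pm e,\qquad u=\nu,\qquad v^\pm=\mp He,\qquad w^\pm=E\bar z+(Eh-\mathbf B\nu)\pm Ee.\tag{12}$$
These solve (1), and $Fz^\pm\le F\bar z+\epsilon\mathbf 1\le f$. They have the same inputs and outputs. Moreover $\|v^\pm\|_\infty\le\epsilon$ and $\|w^\pm\|_\infty\le\|E\bar z\|_\infty+2\epsilon$. Thus both are runs of a level $\sigma_0$ that is independent of $W$ and $e$.

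If $\chi_j=0$, the two runs have the same initial state. By (d), the left side of (11) is then at most $\phi(\sigma_0)$. Choose $\beta>0$ with $\beta^2\ge\phi(\sigma_0)/\epsilon^2$. Applying this bound to $\epsilon e/\tau$ and letting $\tau\downarrow|e|_W$, we get, on every window,
$$\|\chi_k\|^2+\|\delta_{k-1}\|^2\le\beta^2|e|_W^2\qquad\text{for all }e\text{ with }\chi_j=0.\tag{13}$$
One-step windows give (C1).

For (C2), let $e$ be arbitrary on $W=[j,j+N]$. Restrict it to $[j,t]$ and replace $\chi_j$ by zero. This changes the first block of $Ee$ by $A_j\chi_j$ and does not increase the modulus of any entry of $He$ or $\Omega Fe$. By (13),
$$\|\chi_t\|\le\beta(|e|_W+\bar a\|\chi_j\|),\qquad j<t\le j+N.\tag{14}$$

Next, form $e'$ by multiplying $\chi_t$ and $\delta_t$ by $\theta_t=(t-j)/N$. Its first state is zero, its last state is $\chi_{j+N}$, and
$$(Ee')_t=\theta_t(Ee)_t+\chi_{t+1}/N.$$
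Each row of $H$ and $F$ involves a single time, so $|e'|_W\le|e|_W+N^{-1}\max_{t>j}\|\chi_t\|$. Now (13) and (14) give
$$\|\chi_{j+N}\|\le\frac{\beta^2\bar a}{N}\|\chi_j\|+(\beta+\beta^2)L\|\mathcal Oe\|.$$
Choose $N\ge2\beta^2\bar a$ and square. This is (C2), with $\rho^{2N}=\frac12$ and $\kappa=4(\beta+\beta^2)^2L^2$.

*The rate.* Suppose (3) holds with rate $\rho_0$. In (12), use the common initial estimate $J(\bar z+h)$, so that the initial errors are $\pm\chi_j$. Then (11) and the same scaling give, for all $e$ on $[j,j+N]$,
$$\|\chi_{j+N}\|^2\le a\rho_0^{2N}\|\chi_j\|^2+\beta^2L^2\|\mathcal Oe\|^2.$$
For $\rho\in(\rho_0,1)$, choose $N$ with $a\rho_0^{2N}\le\rho^{2N}$ and put $\kappa=\beta^2L^2\rho^{-2N}$. Then (C2) holds with rate $\rho$. ∎

### F. Proof of Proposition 2

The identity $M_kC_kG_{k-1}=I$ gives (C1). Let $K_k$ be the total gain that the unbiased filter applies to the innovation, and put $\Gamma_k=I-K_kC_k$. Unbiasedness means $\Gamma_kG_{k-1}=0$, and
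$$P_k=\Gamma_k(A_{k-1}P_{k-1}A_{k-1}^\top+Q_{k-1})\Gamma_k^\top+K_kR_kK_k^\top.$$
Hence $K_k$ and $\Gamma_k$ are bounded. With $\Phi_k=\Gamma_kA_{k-1}$ and $\vartheta=\underline q/(\bar a^2\bar p)$, we also have $P_k\succeq(1+\vartheta)\Phi_kP_{k-1}\Phi_k^\top$. Therefore
$$\|\Phi_{j+N}\cdots\Phi_{j+1}\|^2\le(\bar p/\underline p)(1+\vartheta)^{-N}.$$
Every $e$ satisfies $\chi_t=\Phi_t\chi_{t-1}+\Gamma_t(Ee)_{t-1}+K_tC_t\chi_t$. For large $N$, iteration gives
$$\|\chi_{j+N}\|\le\tfrac12\|\chi_j\|+K'\|\operatorname{col}(Ee,He)\|$$
with $K'$ independent of $j$. Squaring gives (C2). ∎

### G. Proof of Theorem 2

*Necessity.* Suppose (3) holds with rate $\rho$. Fix a run on $[0,T]$ with stack $z$, input $u$ and $\mathbb E\|x_0\|^2<\infty$. For (iii), use the given solution. Otherwise choose any deterministic feasible states and attacks, put $u=0$ and $v=0$, and define $w$ by (1).

Let $e\in\ker\mathcal O_{[0,T]}$. Lemma 3 gives $(h,\nu)$ with $Eh=\mathbf B\nu$ and $F(h\pm e)\le0$. For each $\tau>0$, the stacks $z+\tau(h\pm e)$ with input $u+\tau\nu$ are runs with the original noises. Their outputs agree because $He=0$.

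Take $\hat x_0=\mathbb Ex_0+\tau Jh$. In both runs,
$$\mathbb E\|\tilde x_0\|^2=\mathbb E\|x_0-\mathbb Ex_0\|^2+\tau^2\|\chi_0\|^2.$$
Apply (11) to $\tau e$ and use (3). Dividing by $\tau^2$ and letting $\tau\to\infty$ gives
$$\|\chi_T\|^2+\|\delta_{T-1}\|^2\le a\rho^{2T}\|\chi_0\|^2\qquad\text{on }\ker\mathcal O_{[0,T]}.\tag{15}$$

If $Z\delta=0$, then $\operatorname{col}(0,G\delta,\delta)\in\ker\mathcal O_{[0,1]}$, and (15) forces $\delta=0$. So $\operatorname{rk}Z=p$.

Now let $(\chi,\delta)$ be a nonzero complex vector in $\ker\mathcal P(\mu)$. Then $\chi\ne0$, since otherwise $G\delta=0$ and $\mathcal A_*\delta=0$, which give $Z\delta=0$. The real and imaginary parts of $(\chi_t,\delta_t)=\mu^t(\chi,\delta)$ lie in $\ker\mathcal O_{[0,T]}$, because only pinned rows have positive weight. Adding the two instances of (15) gives $|\mu|^{2T}\le a\rho^{2T}$ for all $T$. Hence $|\mu|\le\rho<1$. This proves (7), the lower bound in (ii), and (iii).

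*Sufficiency.* Assume (7). The rank of $Z$ gives (C1). The matrix $\mathcal P$ loses rank at only finitely many points, so $\rho_*<1$. Fix $\rho_*<\rho_1<\rho<1$. By Theorem 1, it remains to prove (C2) with rate $\rho$.

Put
$$D=-Z^\dagger\operatorname{col}(CA,\mathcal B_1A,0),\qquad\bar A=A+GD,\qquad\bar C=\operatorname{col}(C,\mathcal B_*,\mathcal A_*D).$$
Let $\mathcal N$ be the unobservable subspace of $(\bar C,\bar A)$. If $\bar A\chi=\mu\chi$ and $\bar C\chi=0$, then $\mathcal P(\mu)\operatorname{col}(\chi,D\chi)=0$. Thus $\bar A$ has spectral radius at most $\rho_*$ on $\mathcal N$.

Let $e\in\ker\mathcal O_{[0,N]}$. By (5), for $0\le t<N$,
$$\chi_{t+1}=A\chi_t+G\delta_t,\qquad C\chi_{t+1}=0,\qquad\mathcal B_1\chi_{t+1}=0,\qquad\mathcal A_1\delta_t=0.$$
Hence $\delta_t=D\chi_t$ and $\chi_t=\bar A^t\chi_0$. In particular, $\chi_0=0$ implies $e=0$.

By time invariance and monotonicity of the weights, there is $\ell\ge1$, independent of $N$, such that every pinned row has positive weight in $[0,N]$ at all times $\ell\le t\le N-\ell$. At these times $\bar C\chi_t=0$. For $N\ge2\ell+n$, it follows that $\chi_\ell\in\mathcal N$. Therefore $\|\chi_N\|\le K\rho_1^N\|\chi_0\|$, with $K$ independent of $N$ and $e$.

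Choose $N\ge2\ell+n$ with $K\rho_1^N<\rho^N$. The form $\rho^{2N}\|\chi_0\|^2-\|\chi_N\|^2$ is then positive definite on $\ker\mathcal O$. By Finsler's lemma, such a form becomes positive definite on the whole space after adding a large multiple of $\|\mathcal Oe\|^2$. This is (C2). ∎

### H. Proof of Theorem 3

Call $\lambda$ a *certificate* if it has nonnegative coefficients and solves (8) for some $\psi$.

**Claim 2.** *A row is pinned if and only if its entry in some certificate is nonzero. A positive weight in $[0,T]$ yields such a certificate of degree at most $T$.*

*Proof.* By linear programming duality, $r_i<\infty$ on $[0,T]$ if and only if there are stacked row vectors $\lambda\ge0$ and $\psi$, with $\lambda(i)>0$, such that
$$\lambda Fe=\psi(Ee-\mathbf B\nu)\qquad\text{for all }(e,\nu).$$
Put $\psi_{-1}=\psi_T=0$. Comparing the coefficients of $\chi_t$, $\delta_t$ and $\nu_t$ gives
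$$\lambda_t^x\mathcal B=\psi_{t-1}-\psi_tA,\qquad\lambda_t^d\mathcal A=-\psi_tG,\qquad\psi_tB=0.$$
These are equations (8) for $\lambda(s)=\sum_t\lambda_ts^t$ and $\psi(s)=\sum_t\psi_ts^t$. Conversely, every polynomial solution fits into a sufficiently long window. ∎

**Claim 3.** *Let $V$ be a real polynomial matrix such that $V(s)$ has no nonzero nonnegative kernel vector for any $s>0$. Then its row module contains a vector whose entries are all positive on $(0,\infty)$.*

*Proof.* Gordan's alternative holds over every ordered field: either $V\xi=0$ for some nonzero $\xi\ge0$, or $gV>0$ entrywise for some row $g$. Over $\mathbb R$, it gives for each $s_0>0$ a module element that is positive near $s_0$.

Next, order $\mathbb R(s)$ by the sign for small positive $s$. The first alternative is impossible, since evaluation at a small $s>0$ would contradict the hypothesis. Multiply the resulting $g$ by the square of a common denominator. This gives a module element that is positive for all small $s>0$. Ordering by the sign at $+\infty$ gives one that is positive for all large $s$.

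We now glue these elements. Let $0<s_1<s_2<s_3\le\infty$, and omit the endpoint $s_3$ below if it is infinite. Suppose that $\lambda>0$ on $(0,s_2]$ and $\lambda'>0$ on $[s_1,s_3]$. Put $\bar s=(s_1+s_2)/2$ and
$$\lambda''=\lambda+(s/\bar s)^M\lambda'.$$
This is positive on $[s_1,s_2]$. There are $K$ and an integer $r$ such that, for every entry $i$,
$$|\lambda_i'|/\lambda_i\le K(\bar s/s)^r\ \text{ on }(0,s_1],\qquad|\lambda_i|/\lambda_i'\le K(s/\bar s)^r\ \text{ on }[s_2,s_3].$$
Choose an integer $M>r$ with $K(s_1/\bar s)^{M-r}<1$ and $K(\bar s/s_2)^{M-r}<1$. Then the positive summand dominates on each outer interval, so $\lambda''>0$ on $(0,s_3]$.

The set of $s_2$ for which some module element is positive on $(0,s_2]$ is nonempty. Its supremum is infinite, since otherwise we could glue with an element that is positive near the supremum. A final gluing with the element that is positive at infinity proves the claim. ∎

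Let $\mathcal I_*$ be the set of pinned rows. By Claim 2, a sum of certificates gives a certificate $\lambda^*$ with support exactly $\mathcal I_*$. Suppose that $\mathcal I_*\subseteq\mathcal I$ and $V_{\mathcal I}(s)\xi=0$, with $s>0$ and $\xi\ge0$. Since $\lambda^*\in\mathcal M_{\mathcal I}$, we have $\lambda^*(s)\xi=0$. The entries of $\lambda^*(s)$ on $\mathcal I_*$ are positive, so $\xi$ vanishes there. Thus no pinned row is ever deleted.

Each deletion shrinks $\mathcal I$, so there are at most $q$ of them. If the final set is nonempty, Claim 3 gives $\lambda\in\mathcal M_{\mathcal I}$ whose entries on $\mathcal I$ are positive on $(0,\infty)$. A real polynomial that is positive on $(0,\infty)$ has nonnegative coefficients after multiplication by any sufficiently high power of $1+s$. This is Pólya's theorem [23, Theorem 56], applied after removing a power of $s$ and homogenizing. Hence $(1+s)^M\lambda$ is a certificate with support $\mathcal I$ for large $M$, and $\mathcal I=\mathcal I_*$.

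Finally, a nonzero nonnegative kernel vector of minimal support is supported on a minimal dependent set of columns. By Cramer's rule, these sets and the sign patterns of their kernel vectors are determined by the signs of the minors. Those signs are constant on each interval named in the theorem, so the stated finite set of values of $s$ suffices. ∎
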